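# Friend-Based Ranking Without Triangles: Strategy-Proof and Almost Efficient Lotteries on Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner ranks $n$ individuals, each of whom compares himself and his friends. Exact efficiency and ex post incentive compatibility require every two friends to share a friend. We show that, with lotteries, approximate efficiency needs no such condition, even in dominant strategies. One strategy-proof mechanism, which does not know the network, respects all comparisons reported within a set of expected size $n-o(n)$ whenever $o(n)$ individuals misreport. If the network is known and everyone errs at a small known rate, another correctly orders almost all pairs that the average individual observes, provided $n$ is large. Discarding unsupported self-comparisons can force a constant loss.

## 1 Introduction

An agency that wants to order the households of a district by need can ask each household to compare itself with the few others it knows well. The answers are scattered, some are mistaken, and every respondent has a stake in the result. The agency would like to use nearly all of them without giving anyone a reason to distort his own.

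Bloch and Olckers (2022) formulate this as a mechanism design problem on a social network. Assuming that observations are perfect and that the planner knows the network, they find that an efficient and ex post incentive compatible mechanism exists exactly when every link is *supported*, meaning that its two ends have a common friend. Dominant strategies fail already in a triangle.

Real networks seldom meet their condition. In their data it holds in 127 of 633 Indonesian hamlets and in none of 75 Indian villages. They therefore ask how many comparisons can be extracted when it fails. Their two remedies, keeping only supported links or keeping a bipartite subnetwork, retain on average 60 and 50 percent of the friend-based comparisons in the small networks they examine.

We show that in a large community almost everything can be extracted, whatever the network, if the planner may use lotteries. This remains true in dominant strategies and with a small rate of mistakes.

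We begin in the original setting. On every network, an ex post incentive compatible mechanism can deliver an efficient ranking except that a coin orders the last two places (Theorem 1).

Our main results concern strategy-proof mechanisms, under which no report changes the distribution of its author's rank. Suppose first that a share $\varepsilon$ of the $n$ individuals report arbitrarily and the others report correctly. A planner who does not know the network can respect every comparison reported within the community, after setting aside a group whose expected share is
$$O\big((\varepsilon\log(e/\varepsilon))^{1/3}+n^{-1/3}\big)$$
(Theorem 2). Without mistakes, each observed comparison is respected with probability $1-O(n^{-1/3})$. At the price of a slower rate in $n$, she need not know $\varepsilon$ either (Proposition 1).

Suppose next that everybody makes mistakes: each reported comparison is wrong with probability at most $\varepsilon$, with arbitrary correlation. The planner knows $\varepsilon$ and the network, in which nobody is isolated. She can then correctly order the pairs observed by the average individual, except for an expected share $O(\varepsilon^{1/4}+n^{-1/6})$, up to a logarithmic factor (Theorem 3). The bound does not depend on the degrees or on any other feature of the network.

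Our mechanisms use the comparisons that individuals make between themselves and their friends, including those that no third party can confirm. This is necessary. On some networks, every ex post incentive compatible mechanism that discards them suffers a constant loss (Proposition 2).

The difficulty in a sparse network is that reports are not redundant. An individual may be the only one who can compare two of his friends, and through transitivity his report may move many people. Removing a few reports to restore consistency raises a further problem, since the choice of what to remove can be manipulated.

We proceed in three steps. We complete consistent reports to a ranking in which each individual's position can be computed without his report. We restore consistency by a random deletion whose distribution almost nobody can affect much. Finally, we turn these approximate guarantees into exact strategy-proofness by displacing a few individuals.

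### 1.1 Literature Review

The closest work is Bloch and Olckers (2022). They observe that, when every pair of individuals is observed by someone, support becomes unnecessary if the last two places are equally good. The coin in Theorem 1 is a version of their idea. Bloch and Olckers (2021) allow mistakes and select everyone whose score, computed without his own report, exceeds a fixed threshold. Their mechanism is strategy-proof, but it does not produce a ranking and comes without an accuracy bound.

Our incentive requirement is the impartiality of Alon et al. (2011) and Holzman and Moulin (2013). Olckers and Walsh (2022) survey this literature. When everybody ranks everybody, Kahng et al. (2018) approximate standard aggregation rules by impartial lotteries, and Cembrano, Fischer and Klimm (2023) construct deterministic impartial rules that reproduce a unanimous ranking for $n\ge5$. Xu et al. (2018) allow partial rankings, but their positive result has the planner assign reviews across a partition. Babichenko, Dean and Tennenholtz (2019) and Bloch, Dutta and Dziubiński (2025) study selection problems on networks. We know of no earlier strategy-proof ranking mechanism whose loss of comparisons vanishes on arbitrary given networks.

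Several tools are borrowed. Our completion is the depth-first topological sort of Tarjan (1976) with a particular order of exploration. Deleting a random set of noisy size to reach well-behaved data is a device from differential privacy (Ghazi et al., 2023), and the stability we need is a form of the average sensitivity of Varma and Yoshida (2019). Withholding an allocation at random in order to fix its probability appears in Alaei (2014) and, for peer selection, in Kurokawa et al. (2015). We also use the systematic sampling of Madow (1949) and the symmetrization argument of Vapnik and Chervonenkis (1971).

## 2 Model

### 2.1 Individuals and reports

The community is $N=\{1,\dots,n\}$, with $n\ge2$. A *ranking* is a bijection $\rho:N\to\{1,\dots,n\}$, and higher ranks are better. The true ranking is $\theta$. Friendships form an undirected network $g$ without isolated individuals.

Individual $k$ reports a linear order $T^k$ on a set $A_k$ containing $k$. If the planner knows the network, $A_k$ consists of $k$ and his friends. If she does not, $k$ also chooses $A_k$, so he may hide friends or invent them. A report is *truthful* if it lists exactly $k$ and his friends, in the order $\theta$. A reported comparison is a *self-comparison* if it involves its author, and *friend-based* otherwise.

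A ranking *respects the reports within* $S\subseteq N$ if it agrees with every comparison that a member of $S$ makes between two members of $S$. The set $S$ is *coherent* if some ranking does so and if, for all $i,j\in S$, we have $j\in A_i$ exactly when $i\in A_j$. Subsets of a coherent set are coherent, and the coherence of $S$ depends only on the reports of its members.

Let $f(T)$ be the least number of individuals whose removal leaves a coherent set at the profile $T$. If all but $f$ reports are truthful, then $f(T)\le f$.

### 2.2 Planner and mechanisms

A *mechanism* assigns a lottery over rankings to every profile. There are no transfers, and individuals care only about their own rank.

*Ex post incentive compatibility.* At every truthful profile and for every $k$, the distribution of $\rho_k$ first-order stochastically dominates its distribution after any deviation by $k$.

*Strategy-proofness.* For every $k$ and all reports of the others, the distribution of $\rho_k$ does not depend on $T^k$.

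Under a strategy-proof mechanism, reporting what one perceives is optimal whatever the others do and whatever one's attitude to risk.

A ranking is *efficient* at a truthful profile if it agrees with all reported comparisons. To measure departures from efficiency, let $\Lambda_k(\rho)$ be the share of the pairs formed from $k$ and his friends that $\rho$ and $\theta$ order differently. The *local error* is
$$\Lambda(\rho)=\frac1n\sum_{k}\Lambda_k(\rho).$$
It is zero exactly when $\rho$ is efficient.

We write $\psi(x)=x\ln(e/x)$ for $0<x\le1$, with $\psi(0)=0$ and $\psi(x)=1$ for $x>1$. This function is concave and nondecreasing. The constant $C$ and the constants in $O(\cdot)$ are absolute. All proofs are in the Appendix.

## 3 Ex post implementation on arbitrary networks

Even truthful reports usually leave the planner a choice among many efficient rankings. She must choose so that nobody can move himself by reordering his friends.

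We record "$x$ is below $y$" as an arc $x\to y$. A *statement* by $k$ consists of:

- two disjoint sets $D_k$ and $U_k$ of other individuals;
- the *self arcs* $x\to k$ for $x\in D_k$ and $k\to y$ for $y\in U_k$;
- some *friend arcs*, each with both ends in $D_k$ or both ends in $U_k$.

A report gives a statement in which $D_k$ and $U_k$ are those placed below and above $k$, with friend arcs recording the order inside each set. Comparisons across the two sets follow from the self arcs. The *graph* $G$ of a collection of statements consists of the set of all their self arcs and the set of all their friend arcs.

Define a recursive procedure.

> **visit**$(v)$: If $v$ is marked, stop. Otherwise mark $v$. Call visit$(x)$ for each self arc $x\to v$, in index order of $x$. Then do the same for each friend arc $x\to v$. Then give $v$ the lowest free rank.

Let $L(G)$ be the ranking obtained by calling visit on all vertices in index order. It is defined for every graph, and it agrees with all arcs when $G$ is acyclic.

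**Lemma 1.** *Let $G$ be the graph of a collection of statements, and let $G_k$ be the graph obtained when the friend arcs are deleted from $k$'s statement. If $G_k$ is acyclic, then $L_k(G)=L_k(G_k)$.*

The way $k$ orders the friends above him is consulted only after he has been placed. The way he orders those below him only rearranges people who precede him in any case. If his friends confirm his self-comparisons, his rank can therefore be computed without his report.

**Theorem 1.** *Suppose that the planner knows the network.*

*(a) There is an ex post incentive compatible mechanism which, at every truthful profile, takes an efficient ranking and exchanges its two lowest individuals with probability $1/2$.*

*(b) If the network is connected, an ex post incentive compatible mechanism that is efficient with probability one at every truthful profile exists if and only if every link is supported.*

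Part (b) is the characterization of Bloch and Olckers, which lotteries do not change. We include a proof because the sufficiency argument in their arXiv version treats the order of incomparable individuals as independent of the reports, without constructing a suitable completion. Lemma 1 provides one. Part (a) shows that unsupported links, however numerous, cost at most one misordered pair among those observed.

This mechanism punishes both parties to any disagreement about their relative standing. Its incentives rely on everybody else being correct, an assumption that we now drop.

## 4 Dominant strategies with unreliable individuals

**Theorem 2.** *For every $n$ and $\delta>0$ there is a strategy-proof mechanism, which does not use the network, with the following property. At every profile $T$, its ranking respects the reports within $N\setminus B$ for a random set $B$ satisfying*
$$\frac{\mathbb E|B|}{n}\le C\left(\delta+\frac{\psi(f(T)/n)+1/n}{\delta^2}\right).$$
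*If $f(T)=0$, the right side also bounds $\Pr(k\in B)$ for every $k$.*

A planner who expects at most $\varepsilon n$ false reports sets $\delta^3=\psi(\varepsilon)+1/n$ and obtains the rate stated in the introduction. A comparison is respected whenever its author and its two subjects avoid $B$. With truthful reports and $\delta=n^{-1/3}$, the expected share of comparisons retained is thus $1-O(n^{-1/3})$, however they are weighted.

The mechanism first deletes a random set $X$ whose complement is coherent. The next lemma gives a way to draw $X$ such that almost everybody could have been left out of the coherence test.

**Lemma 2.** *Let $V$ be a set of size $m\ge1$, let $\mathcal F$ be a nonempty family of its subsets that is closed under taking supersets, and let $0<\eta<1$. Put*
$$\pi(X)=\frac{(1-\eta)^{|X|}}{\binom{m}{|X|}},\qquad \mathcal F_k=\{X\subseteq V: X\cup\{k\}\in\mathcal F\}.$$
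*One can jointly draw $X\in\mathcal F$ and $X_k\in\mathcal F_k$ for $k\in V$, each with probabilities proportional to $\pi$, so that:*

*(i) $X_k\ne X$ always holds for at most $\eta m+2$ indices $k$, and never holds if $\mathcal F_k=\mathcal F$;*

*(ii) if $\mathcal F$ has a member of size $f$, then $\mathbb E|X|\le f+\big(1+\ln\binom mf\big)/\eta$.*

Part (i) holds for every such family, however inconsistent the reports are. This is what allows strategy-proofness at all profiles.

Lemmas 1 and 2 yield a tentative ranking together with a *forecast* of each individual's position. The distribution of his forecast does not depend on his report, and most forecasts are exactly right. The forecasts need not form a ranking, since a few may collide with others. The next lemma resolves collisions with the help of a small reserve $R$ of individuals whose reports are never read.

**Lemma 3.** *Let $0<\delta\le1/12$, $\delta^2n\ge8$ and $w=\lceil\delta n\rceil$. Fix $R\subset N$ of size $3w$, and put $V=N\setminus R$ and $m=|V|$. Suppose that to each profile of reports of $V$ we associate a random ranking $\sigma$ of $V$ and random forecasts $\tau_k\in\{1,\dots,m\}$ for $k\in V$, jointly distributed, such that:*

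*(i) the distribution of $\tau_k$ does not depend on $T^k$;*

*(ii) the set $Y=\{k:\tau_k\ne\sigma_k\}$ always has at most $\delta^2n$ members.*

*Then there is a strategy-proof mechanism that orders $V\setminus(Y\cup W)$ as $\sigma$ does, where the random set $W$ contains each member of $V$ with probability $\delta$.*

The planner moves all correct forecasts up by a common random amount, and each incorrect forecast by an independent amount. Collisions then have probability at most $\delta$ for each individual. She sends those affected to a zone at the bottom of the ranking, and sends a few more there at random so that everybody faces this risk with probability exactly $\delta$.

## 5 Dominant strategies when everyone errs

If individuals have many friends and occasionally misjudge a pair, nearly every report contains a mistake, and Theorem 2 may say nothing. The next theorem covers this case.

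**Theorem 3.** *For every network and every $\varepsilon\in[0,1]$, there is a strategy-proof mechanism, depending on both, with the following property. Let the true ranking be arbitrary, and let the profile be random, with each reported comparison wrong with probability at most $\varepsilon$. Then*
$$\mathbb E\,\Lambda(\rho)\le C\,\psi\big(\varepsilon^{1/4}+n^{-1/6}\big).$$

Mistakes may be correlated within and across reports. We assume only that reports are submitted before the planner randomizes.

The planner reads a small random sample of each report. Most samples are free of mistakes, so Lemma 2 applies. A ranking that fits the samples also fits most of the comparisons she did not read.

Hubs, who appear in many samples, need separate care. Misplacing a hub is costly, so the planner does not use his statement to build the ranking. A hub can also contradict the self-comparisons of many friends and so spoil many forecasts. The planner then reverts to a fixed order, with a probability that rises slowly enough in the number of contradictions for Lemma 3 to apply.

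Some dependence on $\varepsilon$ is unavoidable even without incentives. The local errors of a ranking with respect to $\theta$ and to its reverse sum to one. Hence a fixed profile that is sent with probability $\varepsilon$ forces an expected local error of at least $\varepsilon/2$ for one of these two true rankings.

## 6 Robustness and extensions

### 6.1 An unknown number of unreliable individuals

The parameter $\delta$ in Theorem 2 can be chosen from the reports without creating an incentive to distort them.

**Proposition 1.** *For every $n$ there is a strategy-proof mechanism, which does not use the network, whose ranking at every profile $T$ respects the reports within $N\setminus B$ for a random set $B$ satisfying*
$$\frac{\mathbb E|B|}{n}\le C\big(\psi(f(T)/n)^{1/3}+n^{-1/6}\big).$$

### 6.2 Discarding self-comparisons

Both remedies of Bloch and Olckers *discard unsupported self-comparisons*: they treat alike any two profiles that differ only in self-comparisons across unsupported links. No mechanism of this kind has a vanishing loss on all networks.

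**Proposition 2.** *There are arbitrarily large connected networks on which every ex post incentive compatible mechanism that discards unsupported self-comparisons has expected local error at least $1/4000$ at some truthful profile.*

The proof counts only errors on friend-based comparisons. Self-comparisons matter because they let the planner place an individual without relying on what he says about his friends.

### 6.3 Local and global accuracy

A small local error does not by itself make $\rho$ close to $\theta$, since the network may offer few comparisons between two groups. On well-connected networks it does, by the expander mixing argument of Alon and Chung (1988).

**Proposition 3.** *Let $g$ be $d$-regular, and suppose that all eigenvalues of its adjacency matrix except the largest are at most $\lambda d$ in absolute value. Then every ranking $\rho$ satisfies*
$$\frac1{n^2}\sum_k|\rho_k-\theta_k|\le2\lambda^2+2\sqrt{\Lambda(\rho)}.$$

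## 7 Conclusion

Triangles decide whether friend-based ranking can be exactly efficient. In a large community they do not decide whether it can be almost efficient. With lotteries and a small rate of mistakes, a planner can respect almost all observed comparisons on any network while leaving nobody any influence over the distribution of his own rank.

Theorems 2 and 3 are asymptotic, and we do not claim that their bounds are useful at the size of a village. They concern observed comparisons, so an inference through a long chain can be lost when one of its members is set aside. We have not shown that the exponents are optimal, and we do not give a polynomial-time way to draw the set in Lemma 2. Whether deterministic mechanisms can achieve the same guarantees remains open.

## A Proofs

We use three elementary facts.

First, given $p_1,\dots,p_m\in[0,1]$, there is a random set that contains each $k$ with probability $p_k$ and never has more than $\lceil\sum_kp_k\rceil$ members. Lay half-open intervals of lengths $p_k$ end to end, draw $u$ uniformly from $[0,1)$, and select the intervals that meet $u+\mathbb Z$. This is *systematic sampling*.

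Second, a mixture of strategy-proof mechanisms is strategy-proof if its weights do not depend on the reports.

Third, the assumptions of Lemma 3 give $\delta n\ge96$. Hence $|R|\le4\delta n$ and $m\ge2n/3$.

### Proof of Lemma 1

Let $D$ be the set of vertices other than $k$ with a directed path to $k$ in $G_k$. Then $D_k\subseteq D$. Since $G_k$ is acyclic, $U_k$ is disjoint from $D$, and every arc of $G_k$ that ends in $D\cup\{k\}$ starts in $D$. The same is true in $G$, because its additional arcs lie inside $D_k$ or inside $U_k$.

Let $H$ be either graph. A call on a vertex of $D$ marks and ranks only vertices of $D$. The calls on the other vertices therefore proceed exactly as they would on $H-D$.

Consider the moment when $k$ is ranked. No call on a vertex of $D$ is in progress, since such a call cannot lead to $k$. So every marked vertex of $D$ has been ranked. Moreover, every vertex with an arc into $k$ or into a ranked vertex has been marked. By induction on the length of a path to $k$, all of $D$ has been ranked. Thus
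$$L_k(H)=|D|+L_k(H-D).$$

In $H-D$ the vertex $k$ has no incoming arc, so it is ranked as soon as it is marked. The graphs $G-D$ and $G_k-D$ differ only in friend arcs into vertices $y\in U_k$. The call on $y$ examines friend arcs only after following the self arc $k\to y$, and by then $k$ is ranked. The two runs therefore coincide until $k$ is ranked. ∎

### Proof of Theorem 1

Call a link *disputed* if its two ends disagree about which of them is higher.

(a) If no link is disputed, take $L(G)$, where $G$ is the graph of the reports. Otherwise put the two ends of the first disputed link in the last two places, and the others above them in index order. In both cases, exchange the last two with probability $1/2$. At a truthful profile, $L(G)$ is efficient.

Let $k$ deviate from a truthful profile. If no link becomes disputed, his self-comparisons are unchanged. Then $G_k$ is the same acyclic graph as before, and by Lemma 1 his rank before the exchange is the same. If some link becomes disputed, he is an end of every disputed link. His rank is then uniform on $\{1,2\}$, which is the worst lottery that the mechanism ever gives.

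(b) *Sufficiency.* Omit the exchange. If some link is disputed, consult a fixed common friend of the ends of the first such link, and put last the end whom that friend contradicts. A sole deviator who causes a dispute is ranked last. One who causes no dispute keeps his rank, as in (a).

*Necessity.* We follow Bloch and Olckers. Let $ij$ be an unsupported link. Let $\theta$ put $i$ lowest, $j$ next, and the others in order of increasing distance from $\{i,j\}$. Let $\theta'$ exchange $i$ and $j$. Every other individual has a lower-ranked friend closer to $\{i,j\}$, so efficiency puts $i$ last under $\theta$ and $j$ last under $\theta'$.

The two truthful profiles differ only in the reports of $i$ and $j$. The profile in which each claims to be above the other is a deviation by $i$ under $\theta$ and a deviation by $j$ under $\theta'$. Both must then be last with probability one, which is impossible. ∎

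### Proof of Lemma 2

Put $q=1-\eta$, $Z=\sum_{S\in\mathcal F}\pi(S)$ and $Z_k=\sum_{S\in\mathcal F_k}\pi(S)$. As $\mathcal F\subseteq\mathcal F_k$, we have $0<Z\le Z_k$.

(i) The members of $\mathcal F_k$ are the sets $S$ and $S\setminus\{k\}$ with $k\in S\in\mathcal F$. If $|S|=t$, then
$$\pi(S\setminus\{k\})=\pi(S)\,\frac{m-t+1}{qt}.$$
Summing over $k$ gives
$$\sum_kZ_k=\sum_{\emptyset\ne S\in\mathcal F}\pi(S)\left(|S|+\frac{m-|S|+1}{q}\right)\le\frac{m+1}{q}\,Z.$$
By the Cauchy–Schwarz inequality, $\sum_kZ/Z_k\ge qm^2/(m+1)\ge qm-1$. Therefore
$$\sum_k\left(1-\frac Z{Z_k}\right)\le\eta m+1.$$

Draw $X$ from $\mathcal F$ with probabilities proportional to $\pi$. Independently, select indices by systematic sampling with probabilities $1-Z/Z_k$. If $k$ is selected, draw $X_k$ from $\mathcal F_k\setminus\mathcal F$ with probabilities proportional to $\pi$. Otherwise set $X_k=X$. Then $\Pr(X_k=S)=\pi(S)/Z_k$ for every $S\in\mathcal F_k$, and (i) holds.

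(ii) For $t\ge f$, the share of the $t$-element sets that contain a given $f$-element set is $\binom tf/\binom mf\ge1/\binom mf$. Hence $Z\ge\binom mf^{-1}\sum_{t=f}^mq^t$. For every integer $u\ge1$,
$$\Pr(|X|\ge f+u)\le\frac1Z\sum_{t=f+u}^mq^t\le\binom mf e^{-\eta u}.$$
It follows that
$$\mathbb E|X|\le f+\int_0^\infty\min\left\{1,\binom mfe^{-\eta u}\right\}du=f+\frac{1+\ln\binom mf}{\eta}.\qquad∎$$

### Proof of Lemma 3

Draw $h$ and $(h_k)_{k\in V}$ uniformly from $\{1,\dots,w\}$, independently of each other and of $(\sigma,\tau)$. Individual $k\in V$ *claims* the position
$$c_k=\begin{cases}2w+\tau_k+h&\text{if }k\notin Y,\\ 2w+\tau_k+h_k&\text{if }k\in Y.\end{cases}$$
All claims lie in $\{2w+1,\dots,n\}$. Given $(\sigma,\tau)$, the shift added to $\tau_k$ is uniform. So the distribution of $c_k$ is determined by that of $\tau_k$ and does not depend on $T^k$.

Say that $k$ is *blocked* if $c_j=c_k$ for some $j\in Y\setminus\{k\}$. Individuals outside $Y$ have distinct claims. Hence unblocked individuals have distinct claims, and at most $2|Y|\le w$ individuals are blocked.

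Given $(\sigma,\tau,c_k)$, each $c_j$ with $j\in Y\setminus\{k\}$ is uniform on $w$ values. So, for each possible value $p$ of $c_k$,
$$a_k(p):=\Pr(k\text{ is blocked}\mid c_k=p)\le\frac{\delta^2n}{w}\le\delta.$$

Given all draws so far, use systematic sampling to *withdraw* each unblocked $k$ with probability
$$\frac{\delta-a_k(c_k)}{1-a_k(c_k)}\le\delta.$$
At most $\lceil\delta m\rceil\le w$ individuals are withdrawn. Let $W$ consist of those blocked or withdrawn. Then $|W|\le2w$, and $\Pr(k\in W\mid c_k=p)=\delta$ for each such $p$.

Place $W$ in positions $\{1,\dots,2w\}$ by a uniformly random injection. Give the other members of $V$ their claims. Fill the remaining positions with $R$ in index order.

For $k\in V$, the distribution of $\rho_k$ puts weight $1-\delta$ on the distribution of $c_k$ and weight $\delta$ on the uniform distribution over $\{1,\dots,2w\}$. It does not depend on $T^k$. The reports of $R$ are not read, so the mechanism is strategy-proof. Finally, $\rho_k=2w+h+\sigma_k$ for all $k\in V\setminus(Y\cup W)$. ∎

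### Proof of Theorem 2

If $\delta>1/12$ or $\delta^2n<8$, take a constant ranking and $B=N$. Otherwise draw the reserve $R$ of Lemma 3 uniformly at random, and restrict the reports of $V=N\setminus R$ to $V$.

Let $\mathcal F$ be the family of sets $X\subseteq V$ for which $V\setminus X$ is coherent. It contains $V$ and is closed under taking supersets. The family $\mathcal F_k$ does not depend on $T^k$.

For any $X\subseteq V$, define a ranking $\sigma^X$ of $V$ as follows. Put $X$ at the bottom in index order. Above it, order $S=V\setminus X$ by $L(G)$, where $G$ is the graph of the reports of $S$ restricted to $S$. Let $\tau_k^X$ be the position of $k$ in the same construction when his statement is omitted but he is kept as an individual to be ranked. This number does not depend on $T^k$.

We claim that $\tau_k^X=\sigma_k^X$ whenever $X\in\mathcal F$. This is immediate if $k\in X$. If $k\in S$, coherence implies that $G$ is acyclic and that each self arc stated by $k$ is also stated as a self arc by its other end. Omitting $k$'s statement therefore leaves exactly $G_k$, and Lemma 1 gives the claim.

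Draw $X$ and $(X_k)$ by Lemma 2 with $\eta=\delta^2/2$. Set $\sigma=\sigma^X$ and $\tau_k=\tau_k^{X_k}$. The distribution of $\tau_k$ does not depend on $T^k$. By the claim, $\tau_k\ne\sigma_k$ only if $X_k\ne X$, so $|Y|\le\eta m+2\le\delta^2n$. Lemma 3 now gives a strategy-proof mechanism. Its ranking respects the reports within the complement of
$$B=R\cup X\cup Y\cup W.$$

The family $\mathcal F$ has a member of some size $f'\le f=f(T)$, and $\ln\binom m{f'}\le n\psi(f'/n)\le n\psi(f/n)$. Hence
$$\mathbb E|B|\le4\delta n+f+\frac{2\,(1+n\psi(f/n))}{\delta^2}+\delta^2n+\delta n.$$
As $f\le n\psi(f/n)$, this is the stated bound.

If $f=0$, then $\mathcal F$ contains all subsets of $V$. So $Y$ is empty and the distribution of $X$ is symmetric in the members of $V$. Therefore
$$\Pr(k\in B)\le4\delta+\frac1{\eta m}+\delta\le5\delta+\frac3{\delta^2n}.\qquad∎$$

### Proof of Theorem 3

Put $\delta=\varepsilon^{1/4}+n^{-1/6}$. If $\delta>1/12$, a constant ranking suffices. Otherwise the assumptions on $\delta$ in Lemma 3 hold, since $\delta^6n\ge1$. Note also that $\varepsilon\le\delta^4$. Let $s=\lceil1/\delta\rceil\le2/\delta$.

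*Step 1: Sampling.* For each $k\in N$, draw $s$ independent *questions* $(k;i,j)$, in which $i$ and $j$ are independent uniformly chosen friends of $k$. We allow $i=j$. Let $b_v$ be the number of questions $(k;i,j)$ with $v\in\{i,j\}$. Then $\sum_vb_v\le2sn$. Call $v$ a *hub* if $b_v>s/\delta$. There are at most $2\delta n$ hubs.

Independently draw the reserve $R$ uniformly, and put $V=N\setminus R$. Cancel a question $(k;i,j)$ if $k$ is a hub or if one of $k,i,j$ is in $R$. The expected share cancelled is at most $14\delta$. These draws do not depend on the reports, and we condition on them in Steps 2 and 3.

*Step 2: The tentative ranking.* The statement of $k\in V$ is formed from his surviving questions. For each question $(k;i,j)$ it contains the self arcs joining $k$ to $i$ and to $j$. It also contains the friend arc joining $i$ and $j$ if they are distinct and on the same side of $k$. All arcs are directed according to $T^k$.

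Let $G^X$ be the graph, on all of $V$, of the statements of $V\setminus X$. Let $\mathcal F$ consist of the sets $X\subseteq V$ for which $G^X$ is acyclic. Draw $X$ and $(X_k)$ by Lemma 2 with $\eta=\delta^2/2$. The family $\mathcal F_k$ does not depend on $T^k$. It equals $\mathcal F$ if $k$ is a hub, because his statement is empty.

Form $H_k^X$ from the statements of $V\setminus(X\cup\{k\})$. If $k\notin X$, add a self arc between $k$ and each friend in his surviving questions, directed as that friend reports. The graph $H_k^X$ does not depend on $T^k$.

Say that $i$ *contests* $k$ if $i$ is a friend in one of $k$'s surviving questions and the two disagree about which of them is higher. Lemma 1 gives
$$L_k(H_k^X)=L_k(G^X)\quad\text{if $X\in\mathcal F$ and $k$ is uncontested.}\tag{1}$$

*Step 3: Strategy-proofness.* Let $\phi$ be the number of contested individuals. Let $\phi_k$ be the number of individuals other than $k$ who are contested by someone other than $k$. Then $\phi_k$ does not depend on $T^k$, and $0\le\phi-\phi_k\le b_k+1$. Define
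$$\kappa=\frac{\delta^2}{6s},\qquad\bar\phi=\frac{\delta^2n}{4},\qquad p(x)=\min\{1,e^{\kappa(x-\bar\phi)}\}.$$
Since $\ln p$ is nondecreasing and $\kappa$-Lipschitz,
$$\sum_{k\in V}\left(1-\frac{p(\phi_k)}{p(\phi)}\right)\le\kappa\sum_{k\in V}(b_k+1)\le\frac{\delta^2n}2.\tag{2}$$

Sound an *alarm* with probability $p(\phi)$. This draw and the selection below are independent of $X$ and $(X_k)$.

- Without an alarm, set $\sigma=L(G^X)$ and $\tau_k=L_k(H_k^{X_k})$ for all $k\in V$.
- With an alarm, let $\sigma$ be the index order on $V$. Select individuals by systematic sampling with probabilities $1-p(\phi_k)/p(\phi)$. Set $\tau_k=L_k(H_k^{X_k})$ if $k$ is selected, and $\tau_k=\sigma_k$ otherwise.

Thus $\tau_k$ is set to $k$'s position in the index order with probability $p(\phi_k)$, and to $L_k(H_k^{X_k})$ otherwise. This choice is independent of $X_k$. Hence the distribution of $\tau_k$ does not depend on $T^k$.

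With an alarm, (2) gives $|Y|\le\delta^2n/2+1\le\delta^2n$. Without one, we must have $\phi<\bar\phi$, and (1) gives
$$|Y|\le\bar\phi+\eta m+2\le\delta^2n.$$
In the latter case no hub is in $Y$, since a hub $k$ is uncontested and has $X_k=X$. Lemma 3 now provides the strategy-proof mechanism.

*Step 4: Accuracy on the sample.* Let $\hat\ell(\rho)$ be the share of all $sn$ questions $(k;i,j)$ for which $\rho$ and $\theta$ order $\{k,i,j\}$ differently.

Call a question *spoiled* if $k$ misorders $\{k,i,j\}$, or $i$ misorders $\{i,k\}$, or $j$ misorders $\{j,k\}$. This has probability at most $5\varepsilon$. Let $F$ be the set of individuals $k$ with a spoiled question $(k;i,j)$. Then
$$\mathbb E|F|\le5\varepsilon sn\le10\delta^3n.$$

Every contested individual is in $F$. Markov's inequality and the bound $\kappa\bar\phi/2\ge\delta^5n/96\ge1/(96\delta)$ give
$$\Pr(\text{alarm})\le\Pr(|F|>\bar\phi/2)+e^{-\kappa\bar\phi/2}\le80\delta+96\delta.$$

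The statements of $V\setminus F$ agree with $\theta$, so $F\cap V\in\mathcal F$. By Lemma 2 and the concavity of $\psi$,
$$\frac{\mathbb E|X|}n\le10\delta^3+\frac{2\,(1/n+\psi(10\delta^3))}{\delta^2}=O(\psi(\delta)).$$

Without an alarm, each member of $Y$ appears in at most $s+s/\delta$ questions, so the share of questions that meet $Y$ is at most $2\delta$. The expected share that meet $W$ is at most $3\delta$.

Without an alarm, a question $(k;i,j)$ is ordered correctly if it is neither cancelled nor spoiled, $k\notin X$, and none of $k,i,j$ is in $Y\cup W$. Adding the bounds, the output $\rho$ satisfies
$$\mathbb E\,\hat\ell(\rho)=O(\psi(\delta)).\tag{3}$$

*Step 5: From the sample to the network.* For a fixed ranking $r$, let $\ell(r)$ be the expectation of $\hat\ell(r)$ over the questions.

Consider an individual with $d$ friends. The probability that $r$ misorders one random question of his is at least the share of his self-comparison pairs that $r$ misorders. For $d\ge2$, it is also at least $1-1/d$ times the corresponding share of his friend-based pairs. Hence $\Lambda(r)\le2\ell(r)$.

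By (3), it remains to prove
$$\mathbb E\max_r\big(\ell(r)-2\hat\ell(r)\big)\le\frac{3\ln(12s+1)}s,\tag{4}$$
since the right side is $O(\psi(\delta))$.

Draw an independent copy of every question, and let $\hat\ell'$ be the error share on the copies. By Jensen's inequality, the left side of (4) is at most $\mathbb E\max_r\Sigma_r/(sn)$, where $\Sigma_r=sn\,(\hat\ell'(r)-2\hat\ell(r))$. Exchanging each question with its copy, independently with probability $1/2$, does not change the joint distribution. Condition on the two samples, so that only the exchanges are random.

For fixed $r$, the variable $\Sigma_r$ is a sum of independent terms. Each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}<2$, we have $\mathbb E\,e^{\Sigma_r/3}\le1$.

The two samples involve at most $6sn$ pairs of individuals. These form a graph with degrees $d_v$, and $\Sigma_r$ depends on $r$ only through the acyclic orientation that $r$ induces on it. An acyclic orientation is determined by its in-degrees, as one sees by repeatedly removing a vertex of in-degree zero. So the number of these orientations is at most
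$$\prod_v(d_v+1)\le(12s+1)^n.$$
Therefore $\mathbb E\max_r\Sigma_r\le3\ln\mathbb E\max_re^{\Sigma_r/3}\le3n\ln(12s+1)$, which proves (4). ∎

### Proof of Proposition 1

By enlarging $C$ we may assume that $n$ is large. Put $\delta=n^{-1/5}$ and $\eta=\delta^2/2$, fix $R$ and $V$ as in Lemma 3, and restrict the reports of $V$ to $V$. For each integer $t\ge0$, let $\mathcal M_t$ be the mechanism of Theorem 2 for the community $V$ with parameter
$$\delta_t=(\psi(t/m)+1/m)^{1/3}.$$

Let $f'$ and $f'_k$ be the least numbers of removals that make $V$ and $V\setminus\{k\}$ coherent. Then $f'\le f(T)$ and $f'_k\in\{f'-1,f'\}$. The number $f'_k$ does not depend on $T^k$.

Draw $\Gamma$ with $\Pr(\Gamma=u)=\eta(1-\eta)^u$ for $u\ge0$, and put $t=f'+\Gamma$. Let $\sigma$ be the output of $\mathcal M_t$. Independently, use systematic sampling to select each $k$ with $f'_k=f'-1$ with probability $\eta$. For a selected $k$, put $t_k=f'_k$ and let $\tau_k$ be his rank in a fresh run of $\mathcal M_{t_k}$. For every other $k$, put $t_k=t$ and $\tau_k=\sigma_k$.

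For every $k$, the variable $t_k-f'_k$ is distributed as $\Gamma$. Given $t_k$, the forecast $\tau_k$ is distributed as $k$'s rank under $\mathcal M_{t_k}$. Each of these mechanisms is strategy-proof, so the distribution of $\tau_k$ does not depend on $T^k$. Also $|Y|\le\eta m+1\le\delta^2n$. Lemma 3 therefore applies.

Let $B$ be the union of $R$, $Y$, $W$ and the exceptional set of $\mathcal M_t$. As $t\ge f'$, Theorem 2 gives $\mathbb E|B|/n=O(\delta+\mathbb E\delta_t)$. By concavity, and since $\mathbb Et\le f(T)+2n^{2/5}$,
$$\mathbb E\delta_t\le\left(\psi\Big(\frac{f(T)+2n^{2/5}}m\Big)+\frac1m\right)^{1/3}=O\big(\psi(f(T)/n)^{1/3}+n^{-1/5}(\ln n)^{1/3}\big).$$
This implies the stated bound. ∎

### Proof of Proposition 2

Take an individual $z$ and $M$ groups $\{a_t,a'_t,k_t,b_t,b'_t,c_t\}$, so that $n=6M+1$. In group $t$, the individuals $a_t,a'_t,k_t$ form a triangle. Each of $b_t$ and $b'_t$ is linked to $k_t$ and to $c_t$, and $c_t$ is linked to $z$. Only the links of the triangles are supported.

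For $x\in\{-1,1\}^M$, let the true ranking list, from the bottom:

1. all the $c_t$;
2. the triangles with $x_t=-1$;
3. all the $b_t$, then $z$, then all the $b'_t$;
4. the triangles with $x_t=1$.

Within a triangle the order is $a_t<k_t<a'_t$, and all remaining choices follow the index $t$.

Changing $x_t$ changes only the report of $k_t$ and unsupported self-comparisons of $b_t$ and $b'_t$. As the latter are discarded, $k_t$ can obtain the outcome for either value of $x_t$ on his own. Ex post incentive compatibility, applied in both directions, makes his expected rank independent of $x_t$. For uniformly random $x$, it follows that $\mathbb E\sum_tx_t\rho_{k_t}=0$. Hence
$$\mathbb E\sum_tx_t(\rho_{k_t}-\rho_z)\le n\,\mathbb E\Big|\sum_tx_t\Big|\le n\sqrt M.\tag{5}$$

Call group $t$ *good* if $\rho$ agrees with all friend-based comparisons made by $a_t,a'_t,k_t$ and $c_t$. In a good group, $\rho$ has $k_t<a'_t<b_t<z$ if $x_t=-1$, and $z<b'_t<a_t<k_t$ if $x_t=1$. In both cases $x_t(\rho_{k_t}-\rho_z)=|\rho_{k_t}-\rho_z|$.

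The $M$ positive integers $|\rho_{k_t}-\rho_z|$ take each value at most twice, so they sum to at least $M^2/4$. If $K$ groups are not good, then
$$\sum_tx_t(\rho_{k_t}-\rho_z)\ge\frac{M^2}4-2nK.$$
Together with (5), this gives $\mathbb EK\ge M^2/(8n)-\sqrt M/2$, which is at least $n/400$ for large $M$.

A group that is not good has a member who observes at most ten pairs, one of which is misordered. Thus $\Lambda(\rho)\ge K/(10n)$, and the expected local error is at least $1/4000$ for some $x$. ∎

### Proof of Proposition 3

For $1\le t<n$, let
$$I_t=\{k:\rho_k\le t<\theta_k\},\qquad J_t=\{k:\theta_k\le t<\rho_k\}.$$
These disjoint sets have a common size $\alpha_tn$, and $\sum_k|\rho_k-\theta_k|=2n\sum_t\alpha_t$. Every pair with one member in each set is misordered.

Choose $k$ uniformly, and then two independent uniform friends $i,j$ of $k$. The probability that they form a misordered pair is at most $\frac{d+1}d\Lambda(\rho)\le2\Lambda(\rho)$. Let $P$ be the adjacency matrix divided by $d$. Splitting the indicator vectors into their constant and orthogonal parts gives
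$$\Pr(i\in I_t,\ j\in J_t)=\frac1n\mathbf 1_{I_t}^{\top}P^2\,\mathbf 1_{J_t}\ge\alpha_t^2-\lambda^2\alpha_t.$$
The same bound holds with $i$ and $j$ exchanged, and the two events are disjoint. So $\alpha_t^2-\lambda^2\alpha_t\le\Lambda(\rho)$, which implies $\alpha_t\le\lambda^2+\sqrt{\Lambda(\rho)}$. Summing over $t$ completes the proof. ∎
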